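# Dual Quaternion SE(3) Synchronization on Every Graph: Global Convergence at Order-Optimal Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Synchronization over SE(3) recovers absolute poses from noisy relative poses measured along the edges of a graph. We study its unit dual quaternion formulation on an arbitrary connected weighted graph, under additive isotropic Gaussian noise of level $\sigma$ in the standard part and $\tau$ in the dual part. The problem is governed by the expected maximum $M$ of the Gaussian free field on the graph.

If $\sigma M$ is below a universal constant, then two things hold with probability at least $1-2e^{-c/(\sigma M)^2}$. The quaternion least-squares cost has no spurious local minima, with no relaxation or lifting. A diagonally shifted dual quaternion generalized power method converges, in rotations and translations, from almost every initial point. The largest rotation and translation errors of its limit are $O(\sigma M)$ and $O((\tau+\sigma B)M)$ in probability, where $B$ bounds the true translations.

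Conversely, the minimax risk for the largest rotation error is of order $\min\{1,\sigma M\}$. On every graph, this local method therefore succeeds up to a constant factor of the noise level at which uniformly accurate recovery becomes impossible.

## 1 Introduction

A robot building a map, or a scanner assembling a model from partial views, measures how some pairs of its frames sit relative to each other and must infer where all of them are. This is synchronization over SE(3). The measured pairs form a graph, which in practice is closer to a grid or a long loop than to a complete graph.

The problem is nonconvex and is usually treated by spectral or semidefinite relaxations of its matrix form (Arrigoni et al., 2016; Rosen et al., 2019). Hadi et al. (2024) replaced the matrices by unit dual quaternions. Zhao, Zhu and So (2026) then introduced the dual quaternion generalized power method (DQGPM) and proved error bounds for it. Their theorem concerns a full measurement matrix and a spectral initializer, and its translation bound rests on three assumptions about the iterates. Their experiments, however, use sparse graphs. This raises a basic question: *on which graphs, and up to what noise level, do dual quaternions allow a local method to find the global solution?*

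For compact groups with all pairs observed, much is known. Zhong and Boumal (2018) solved phase synchronization for $\sigma\lesssim\sqrt{n/\log n}$, and a recent preprint (arXiv:2612.42054) treats the randomly initialized power method for O(3). Benign landscapes follow when a certificate matrix, possibly after diagonal scaling, has a small condition number (Ling, 2023; 2026; McRae, 2025). On grids and cycles this condition number is large even without noise.

For general graphs, McRae and Boumal (2024) proved that a *lifted* orthogonal problem is benign if the noise matrix has operator norm $\lesssim\lambda_2/\sqrt n$, where $\lambda_2$ is the algebraic connectivity. They note that this appears pessimistic for random noise. Ding et al. (2026) give conditions for pose graphs that also involve the noise norm and the graph spectrum. Statistical results point to a much larger range of noise: the Cramér–Rao bound depends on effective resistances (Boumal et al., 2014), and special estimators work on grids (Abbe et al., 2018).

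**Table 1.** Orders of magnitude for unweighted graphs on $n$ vertices.

| Graph | $M$ | $\sigma$ allowed by $\Vert\text{noise}\Vert_{\rm op}\lesssim\lambda_2/\sqrt n$, at most | $\sigma$ allowed here |
|---|---|---|---|
| Complete | $\sqrt{\log n/n}$ | $1$ | $\sqrt{n/\log n}$ |
| Cubic grid | $\sqrt{\log n}$ | $n^{-7/6}$ | $1/\sqrt{\log n}$ |
| Square grid | $\log n$ | $n^{-3/2}$ | $1/\log n$ |
| Cycle | $\sqrt n$ | $n^{-5/2}$ | $n^{-1/2}$ |

We answer the question in the additive model of Zhao, Zhu and So, with Gaussian noise. Fix a connected graph on $\{1,\dots,n\}$, $n\ge2$, with edge set $E$ and weights $w_e>0$. Orient each edge as $e=(i,j)$. We observe
$$
C_e=\hat x_i\hat x_j^*+\sigma\xi_e+\epsilon\,\tau\xi_e',\qquad e\in E. \tag{1}
$$
Here $\hat x_i=(1+\frac\epsilon2\hat t_i)\hat q_i$ are unknown unit dual quaternions, $\sigma,\tau>0$, and the $\xi_e,\xi'_e$ are independent $\mathcal N(0,I_4/w_e)$ quaternions. As in their model, the measurements carry consistent quaternion signs. We fix the global gauge by $\hat x_1=1$ and let $B\ge\max_i|\hat t_i|$.

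Let $\varphi$ be the Gaussian free field pinned at vertex 1. Thus $\varphi_1=0$, and $\varphi$ has density proportional to $\exp(-\frac12\sum_ew_e(\varphi_i-\varphi_j)^2)$. Set
$$
M=\mathbb E\max_i|\varphi_i|.
$$
By Ding, Lee and Peres (2012), $M^2$ is within universal constants of the cover time of the graph divided by $\sum_ew_e$. Our contributions, all for model (1), are as follows.

- When $\sigma M$ is below a universal constant, every second-order critical point of the quaternion least-squares cost is a global minimizer, with probability at least $1-2e^{-c/(\sigma M)^2}$ (Theorem 2.3). The condition involves no spectral gap and no extra logarithm.
- In the same regime, DQGPM with a diagonal shift converges from almost every initial point (Theorem 3.2). Its rotation and translation errors are bounded at every vertex, with no assumptions on the iterates.
- Every estimator has worst-case expected largest rotation error at least $c\min\{1,\sigma M\}$ (Theorem 4.1). The noise condition and the rotation bound are thus order-optimal for uniform recovery on each individual graph.

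### 1.1 Notation

The quaternions $\mathbb H$ carry the inner product $\langle a,b\rangle=\operatorname{Re}(a^*b)$, and $S^3$ is their unit sphere. A dual quaternion is $x=x_{\rm st}+\epsilon x_{\mathcal I}$, with $\epsilon^2=0$. The unit dual quaternions $\mathrm{UDQ}$ are the elements $(1+\frac\epsilon2t)q$ with $q\in S^3$ and $t\in\operatorname{Im}\mathbb H$. Products of vertex functions are entrywise, and $\|\cdot\|_\infty$ is the largest modulus of an entry.

The edge space $\mathcal E=\mathbb H^E$ has inner product $\langle N,N'\rangle=\sum_ew_e\langle N_e,N'_e\rangle$ and norm $\|\cdot\|$. So $\xi$ and $\xi'$ are standard Gaussian vectors in $\mathcal E$. For a vertex function $y$, put $dy_e=y_j-y_i$. Let $P$ be the orthogonal projection of $\mathcal E$ onto the orthogonal complement of the gradients $dy$. It acts separately on the four real components.

Let $\mathcal H$ be the space of real vertex functions with $u_1=0$, normed by $\|du\|$. Then $\varphi$ is standard Gaussian in $\mathcal H$. Let $R$ be the largest effective resistance between two vertices. Thus $|y_i-y_j|^2\le R\|dy\|^2$ and $R=\max_{i,j}\mathbb E(\varphi_i-\varphi_j)^2\lesssim M^2$. For $p\ge1$, write
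$$
\mathsf L_p(X)=(\mathbb E|X|^p)^{1/p},\qquad \mu=M+\sqrt{pR}.
$$
The constants $c,K>0$ and those hidden in $\lesssim$ are universal and may change from line to line. Matrix norms are operator norms unless marked $F$.

## 2 Least-Squares Estimator

The standard part of the dual quaternion least-squares cost is
$$
f(q)=\sum_{e\in E}w_e\,|C_{{\rm st},e}-q_iq_j^*|^2,\qquad q\in(S^3)^n.
$$
It is invariant under $q\mapsto qz$ for $z\in S^3$. The *residual* at $q$ is the edge field $N_e=q_i^*C_{{\rm st},e}\,q_j-1$. We measure an edge field by how much it perturbs the graph Laplacian. For $y,y'\in\mathbb H^n$, define
$$
Q_N(y,y')=\sum_ew_e\Big[\operatorname{Re}N_e\,\langle dy_e,dy'_e\rangle-\big\langle y_i+y_j,\,(P\operatorname{Im}N)_e\,dy'_e\big\rangle\Big],
$$
$$
\nu(N)=\sup_{\|dy\|\le1}|Q_N(y,y)|.
$$
Appendix B.1 shows that $Q_N$ is symmetric and vanishes when either argument is constant. Hence $\nu$ is a finite seminorm.

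**Proposition 2.1 (One critical point determines the landscape).** *Suppose $f$ has a critical point $\bar q$ whose residual satisfies $\nu(N)<1/10$. Then the global minimizers of $f$ are exactly the points $\bar qz$, $z\in S^3$. The kernel of the Riemannian Hessian at $\bar q$ is the tangent space of this orbit. Moreover,*
$$
\lambda_{\min}\big(\operatorname{Hess}f(q)\big)\le-\frac{f(q)-f(\bar q)}{4n}\qquad\text{for every }q\in(S^3)^n. \tag{2}
$$

The proof tests the Hessian on projections of constant vectors. This device goes back to harmonic map theory (Leung, 1982) and was used for synchronization by Markdahl et al. (2018), McRae and Boumal (2024) and Ling (2023). It depends on working with $S^3$: the SO(3) matrix cost has spurious local minima on long cycles even without noise (Markdahl, 2021).

The main task is to verify the hypothesis at the right noise level. We begin with pure noise.

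**Proposition 2.2 (Gaussian form bound).** *For every $p\ge1$, $\mathsf L_p(\nu(\xi))\lesssim\mu$.*

The residual at the minimizer depends nonlinearly on all the measurements and is not Gaussian. It nevertheless obeys the same bound.

**Theorem 2.3 (Benign landscape and rotation error).** *Assume (1), and let $p\ge1$ satisfy*
$$
\sigma\big(M+\sqrt{pR}\big)\le c. \tag{3}
$$
*With probability at least $1-2e^{-p}$, the cost $f$ has a critical point $\bar q$ with $\bar q_1=1$ and residual $N$ such that*
$$
\nu(N)+\max_i|\bar q_i-\hat q_i|\le K\sigma\mu<\tfrac1{10}.
$$
*In particular, (2) holds and every second-order critical point of $f$ is a global minimizer.*

**Remark 2.4 (Idea of the proof).** A Gaussian perturbation of the data moves the minimizer by a field dominated by the free field. This field multiplies the current residual, and $\nu$ does not control the product. We therefore enlarge $\nu$ to a seminorm that is stable under such multiplications. The enlargement costs only a factor of two on Gaussian noise, and Pisier's inequality then applies with no dependence on dimension.

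## 3 Iterative Estimation Performance

Let $A$ be the Hermitian dual quaternion matrix with $A_{ij}=w_eC_e$ and $A_{ji}=A_{ij}^*$ for $e=(i,j)\in E$, and zeros elsewhere. Let $\Pi$ be the entrywise normalization $y_i\mapsto y_i(y_i^*y_i)^{-1/2}$ used by Zhao, Zhu and So. We add a diagonal shift to their iteration, as Boumal (2016) did for phases.

**Algorithm 1 (Shifted DQGPM).**

1. Input: $A$ and an initial point $x^0\in\mathrm{UDQ}^n$.
2. Set $\alpha=3\max_i\sum_j|A_{{\rm st},ij}|$.
3. For $k=1,2,\dots$, set $x^k=\Pi\big((A+\alpha I)x^{k-1}\big)$.
4. Output: the anchored iterate $x^k(x_1^k)^*$.

Arithmetic with dual numbers computes derivatives. This classical fact identifies the limit of the algorithm: its translations are a directional derivative of the optimal rotations.

**Proposition 3.1 (Global convergence).** *Assume the hypothesis of Proposition 2.1, with $\bar q_1=1$. Then $\bar q$ depends smoothly on $C_{\rm st}$ near the given data. For Haar-almost every $x^0_{\rm st}$ and every choice of initial translations, the anchored iterates converge to*
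$$
\bar x=\bar q+\epsilon\,D\bar q(C_{\rm st})[C_{\mathcal I}]
$$
*at an asymptotically linear rate.*

**Theorem 3.2 (Estimation error of DQGPM).** *Assume (1) and (3). With probability at least $1-7e^{-p}$, Algorithm 1 converges as in Proposition 3.1, and its limit $\bar x_i=(1+\frac\epsilon2\bar t_i)\bar q_i$ satisfies*
$$
\max_i|\bar q_i-\hat q_i|\le K\sigma\mu,\qquad \max_i|\bar t_i-\hat t_i|\le K(\tau+\sigma B)\mu.
$$

**Remark 3.3.** Condition (3) does not involve $\tau$ or $B$. In contrast with Theorem 3.2 of Zhao, Zhu and So, no spectral initializer is needed and the bounds hold at every vertex. Their theorem, on the other hand, allows deterministic noise and bounds the error at every iteration. We do not bound the number of iterations before the linear phase begins.

## 4 Minimax Optimality

For the lower bound we use the weaker loss $\operatorname{dist}(q,q')=\min\{|q-q'|,|q+q'|\}$, which is a metric on rotations.

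**Theorem 4.1 (Lower bounds).** *Assume (1). For every connected weighted graph, every $B\ge0$ and every estimator $(\tilde q,\tilde t)$,*
$$
\sup_{\hat x}\mathbb E\max_i\operatorname{dist}(\tilde q_i,\hat q_i)\ge c\min\{1,\sigma M\},\qquad
\sup_{\hat x}\mathbb E\max_i|\tilde t_i-\hat t_i|\ge c\min\{B,\tau M\}.
$$
*The suprema run over poses with $\hat x_1=1$ and $\max_i|\hat t_i|\le B$.*

**Corollary 4.2.** *Let $\mathfrak r$ be the minimax risk for the rotation loss in Theorem 4.1. Then $\mathfrak r\asymp\min\{1,\sigma M\}$. If $\mathfrak r\le c$, then with probability at least $1-2e^{-c/(\sigma^2R)}$ the cost $f$ has no spurious local minima and Algorithm 1 converges as in Proposition 3.1.*

**Remark 4.3 (Scope).** The threshold is optimal for recovering all rotations uniformly. Weaker forms of recovery can persist at larger noise, and so can a benign landscape, for example on trees. The translation bounds match when $\sigma B\lesssim\tau\lesssim B/M$. We do not claim that the term $\sigma BM$ is necessary.

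## A Gaussian Inequalities

All spaces are finite-dimensional, and $g,g'$ denote independent standard Gaussian vectors. For Facts A.1–A.3, see Ledoux and Talagrand (1991).

**Fact A.1 (Comparison).** Let $T$ be a linear map from the space of $g$ to the space of $g'$, and let $\pi$ be a seminorm on the latter. Then $\mathsf L_p(\pi(Tg))\le\|T\|\,\mathsf L_p(\pi(g'))$. In particular, $\pi(h)\lesssim\|h\|\,\mathsf L_p(\pi(g'))$ for every fixed $h$.

**Fact A.2 (Concentration).** If $F$ is real and $L$-Lipschitz, then $\mathsf L_p(F(g)-\mathbb EF(g))\lesssim L\sqrt p$. In particular, $\mathsf L_p(\|\varphi\|_\infty)\lesssim\mu$.

**Fact A.3 (Sudakov).** If the vertices of a set $T$ have pairwise effective resistances at least $\delta^2$, then $\delta\sqrt{\log|T|}\lesssim M$.

**Fact A.4 (Pisier, 1986).** Let $F$ be vector-valued, locally Lipschitz and integrable, and let $\pi$ be a seminorm. Then
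$$
\mathsf L_p\big(\pi(F(g)-\mathbb EF(g))\big)\le2\,\mathsf L_p\big(\pi(DF(g)[g'])\big).
$$

**Fact A.5 (Noncommutative Khintchine).** Let $Y$ be a centered real Gaussian matrix with $\|\mathbb EYY^\top\|\le v$, $\|\mathbb EY^\top Y\|\le v$ and $\mathbb E\|Y\|_F^2\le mv$, where $m\ge1$. Then $\mathbb E\|Y\|\lesssim\sqrt{v\log(2m)}$.

This is the inequality of Lust-Piquard (1986) in the Schatten $2r$-norm with $r=\lceil\log(2m)\rceil$, since the $r$-th power of either covariance matrix has trace at most $mv^r$.

We also use Gaussian integration by parts: $\mathbb E\langle g,U(g)\rangle=\mathbb E\operatorname{div}U(g)$ whenever $U$ is locally Lipschitz and both $U$ and $\operatorname{div}U$ are bounded.

## B Proofs in Section 2

### B.1 Proof of Proposition 2.1

Put $J=P\operatorname{Im}N$. Multiplication by an imaginary quaternion is skew-symmetric, so
$$
Q_N(y,y')-Q_N(y',y)=-2\big\langle J,\,d(y\,y'^*)\big\rangle=0.
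$$
Thus $Q_N$ is symmetric. It vanishes for constant $y'$, and therefore also for constant $y$.

For any $q$ with residual $N$ and any $y\in(S^3)^n$, expanding the squares gives
$$
f(qy)-f(q)=\sum_ew_e\Big[(1+\operatorname{Re}N_e)|dy_e|^2-\langle y_i+y_j,(\operatorname{Im}N_e)\,dy_e\rangle\Big].
$$
The derivative at $y=1$ in an imaginary direction $\vartheta$ is $2\langle N,d\vartheta\rangle$. Hence $q$ is critical if and only if
$$
\langle N,d\vartheta\rangle=0\quad\text{for all imaginary }\vartheta, \tag{4}
$$
that is, if and only if $P\operatorname{Im}N=\operatorname{Im}N$.

At $\bar q$ we therefore have $f(\bar qy)-f(\bar q)=S(y,y)$, where $S(y,y')=\langle dy,dy'\rangle+Q_N(y,y')$. By hypothesis,
$$
0.9\|dy\|^2\le S(y,y)\le1.1\|dy\|^2\qquad\text{for all }y\in\mathbb H^n.
$$
This identifies the minimizers. Since $S(1,\cdot)=0$, the Hessian at $\bar q$ is $2S$ restricted to imaginary fields, which identifies its kernel.

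Now fix any $y\in(S^3)^n$. For $b\in\{1,\mathbf i,\mathbf j,\mathbf k\}$, define the tangent vector $v^b_i=b-\langle b,y_i\rangle y_i$. Then $\sum_b|v_i^b|^2=3$ and
$$
\sum_b|v_i^b-v_j^b|^2=2-2\langle y_i,y_j\rangle^2\le2|y_i-y_j|^2.
$$
The geodesic with velocity $v$ has acceleration $(-|v_i|^2y_i)_i$. The four second derivatives of the cost thus sum to
$$
2\sum_bS(v^b,v^b)-6S(y,y)\le(4.4-5.4)\|dy\|^2\le-S(y,y)/1.1.
$$
The squared lengths of the four vectors sum to $3n$, and $y\mapsto\bar qy$ is an isometry. This gives (2). ∎

### B.2 Proof of Proposition 2.2

A single use of Fact A.5 would give $\sqrt{R\log n}$ in place of $M$. We instead split the form into blocks of doubly exponential size, an idea used by Latała et al. (2018). The following lemma makes the blocks decay away from the diagonal. It is a rectangular variant of the second-order inequalities of Tropp (2018) and Bandeira et al. (2023).

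**Lemma B.1.** *Let $X=\sum_rg_rA_r$ be a real Gaussian matrix with $m$ columns, and let $0<a\le b$. Suppose that*
$$
\|\mathbb EX^\top X\|\le a,\qquad\|\mathbb EXX^\top\|\le b,\qquad\Big\|\sum_rh_rA_r\Big\|_F^2\le a|h|^2\ \text{ for all }h.
$$
*Then $\mathbb E\|X\|^2\lesssim b+\sqrt{ab}\,\log(2m)$.*

*Proof.* Put $\ell=\log(2m)$ and let $X'$ be an independent copy of $X$. Jensen's inequality and the rotation $(X,X')\mapsto(X+X',X-X')/\sqrt2$ give
$$
\mathbb E\|X\|^2\le b+\mathbb E\|XX^\top-X'X'^\top\|\le b+2\,\mathbb E\|XX'^\top\|.
$$

Let $G$ be the block row $[A_1X'^\top,A_2X'^\top,\dots]$. Conditionally on $X'$, the two covariance matrices of $XX'^\top$ have norms at most $a\|X'\|^2$ and $\|G\|^2$. Their common trace is at most $ma\|X'\|^2$. By Fact A.5,
$$
\mathbb E\|XX'^\top\|\lesssim\sqrt\ell\,\big(\sqrt a\,\mathbb E\|X'\|+\mathbb E\|G\|\big),\qquad\mathbb E\|X'\|\lesssim\sqrt{b\ell}.
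$$

The matrix $G$ is itself Gaussian. We have $\mathbb EGG^\top\preceq a\sum_rA_rA_r^\top$, so $\|\mathbb EGG^\top\|\le ab$ and $\mathbb E\|G\|_F^2\le ma^2$.

For a block vector $y=(y_r)$ and a row index $u$, define the matrix $K_u(u',v)=\sum_ry_r(u')A_r(u,v)$. Then $(Gy)(u)=\sum_sg'_s\langle A_s,K_u\rangle_F$. Apply the third hypothesis, first in adjoint form and then directly:
$$
\mathbb E|Gy|^2\le a\sum_u\|K_u\|_F^2=a\sum_{u'}\Big\|\sum_ry_r(u')A_r\Big\|_F^2\le a^2|y|^2.
$$
So $\|\mathbb EG^\top G\|\le ab$, and Fact A.5 gives $\mathbb E\|G\|\lesssim\sqrt{ab\ell}$. Substituting proves the lemma. ∎

**Step 1: Reduction to scalar forms.** In the definition of $\nu$ we may assume $y_1=0$. Expanding in real components bounds $\nu(\xi)$ by a constant times the sum of the norms of four bilinear forms on $\mathcal H$. Each has the form $X(u,v)=\langle g,\beta(u,v)\rangle$, where $g$ is a real component of $\xi$ and
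$$
\beta(u,v)=\big((u_j-u_i)\,dv_e\big)_e\qquad\text{or}\qquad\beta(u,v)=P\big((u_i+u_j)\,dv_e\big)_e.
$$
The first map is symmetric. The second is antisymmetric, because $(u_i+u_j)dv_e+(v_i+v_j)du_e=2\,d(uv)_e$.

Both satisfy $\|\beta(u,v)\|\le2\sqrt R\,\|du\|\|dv\|$. By Fact A.2, it suffices to prove $\mathbb E\|X\|\lesssim M$.

**Step 2: Decomposition by scale.** Let $\delta_k=K2^{-k/2}M$. Put $T_0=\{1\}$. For $k\ge1$, let $T_k$ be a maximal set of vertices with pairwise resistances at least $\delta_k^2$. For $K$ large, $\delta_0^2\ge R$ and, by Fact A.3, $\log|T_k|\le2^k$.

Let $\mathcal H_k$ consist of the functions vanishing on $T_0\cup\dots\cup T_k$, and put $\mathcal V_k=\mathcal H_k\ominus\mathcal H_{k+1}$. Then $\mathcal H=\bigoplus_k\mathcal V_k$ and $\dim\mathcal V_k\le\exp(2^{k+1})$.

Every vertex is within resistance $\delta_k^2$ of $T_k$, so evaluation at any vertex has norm at most $\delta_k$ on $\mathcal H_k$. Hence, as $u$ runs over any orthonormal family in $\mathcal H_k$,
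$$
\sum_u(u_i\pm u_j)^2\le4\delta_k^2. \tag{5}
$$

**Step 3: One block.** For $l\ge k$, let $X^{l,k}$ be the matrix of $X$ on $\mathcal H_l\times\mathcal V_k$ in orthonormal bases. Below, sums over $u$ and $v$ run over these bases. By (5) and the symmetry or antisymmetry of $\beta$, for all $u'\in\mathcal H_l$ and $v'\in\mathcal V_k$,
$$
\sum_u\|\beta(u,v')\|^2\le4\delta_l^2\|dv'\|^2,\qquad\sum_v\|\beta(u',v)\|^2\le4\delta_k^2\|du'\|^2.
$$
For a real edge field $h$, let $h'=h$ for the first choice of $\beta$ and $h'=Ph$ for the second. Bessel's inequality for the orthonormal fields $dv$, followed by (5), gives
$$
\sum_{u,v}\langle h,\beta(u,v)\rangle^2\le\sum_u\sum_ew_e(u_i\pm u_j)^2h_e'^2\le4\delta_l^2\|h\|^2.
$$
Lemma B.1 applies with $a=4\delta_l^2$ and $b=4\delta_k^2$. The last display also shows that $\|X^{l,k}\|$ is $2\delta_l$-Lipschitz in $g$. Therefore
$$
\mathbb E\|X^{l,k}\|\lesssim M\big(2^{-k/2}+2^{-(l-k)/4}\big),\qquad\operatorname{Var}\|X^{l,k}\|\lesssim2^{-l}M^2. \tag{6}
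$$

**Step 4: Summation.** Decompose $u$ and $v$ along the spaces $\mathcal V_k$. A pair $l\ge k$ has either $l=k+s$ with $s\le k$, or $l\ge2k+1$. Apply Cauchy–Schwarz along each diagonal $l=k+s$, and treat $l<k$ by symmetry. This gives
$$
\|X\|\le2\sum_{s\ge0}\max_{k\ge s}\|X^{k+s,k}\|+2\sum_{k\ge0}\|X^{2k+1,k}\|.
$$
The expectation of a maximum is at most the largest mean plus the sum of the standard deviations. By (6), the terms of the two series have expectations $\lesssim2^{-s/4}M$ and $\lesssim2^{-k/4}M$. Thus $\mathbb E\|X\|\lesssim M$. ∎

## C Proof of Theorem 2.3

Replace $C_e$ by $\hat q_i^*C_e\hat q_j$ and each pose $x_i$ by $\hat q_i^*x_i$. This preserves the noise law, the residuals, the algorithm and both errors. We may therefore assume $\hat q=1$, so that $C_{\rm st}=1+\Delta$ with $\Delta=\sigma\xi$. Throughout this section, *conjugation* means the entrywise map $a\mapsto zaz^*$ for a single $z\in S^3$.

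Let $\Omega\subset\mathcal E$ be the set of $\Delta$ for which $f$ has a critical point $q$ with $q_1=1$ and $\nu(N)<1/10$. By Proposition 2.1, this point is unique and is nondegenerate on $\{q_1=1\}$. By the implicit function theorem, $\Omega$ is open and
$$
Z(\Delta)=(N,\,q-1)
$$
is smooth on it. Clearly $0\in\Omega$ and $Z(0)=0$.

For an imaginary vertex field $\theta$, define
$$
(\Theta_\theta N)_e=N_e\theta_j-\theta_iN_e.
$$
This operator on $\mathcal E$ is skew-symmetric, with norm at most $2\|\theta\|_\infty$.

Let $\psi,\psi_1,\psi_2,\dots$ be independent standard Gaussian vectors in $\mathcal H\otimes\operatorname{Im}\mathbb H$. By Fact A.2 and Proposition 2.2, we can choose $\kappa=K\mu$ so that
$$
\mathsf L_p(\|\Theta_\psi\|)\le\kappa/2,\qquad\mathsf L_p(\nu(\xi))\le\kappa/2. \tag{7}
$$
The enlarged seminorm is
$$
\nu_*(N)=\sum_{k\ge0}\kappa^{-k}\,\mathsf L_p\big(\nu(\Theta_{\psi_k}\cdots\Theta_{\psi_1}N)\big),
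$$
where the expectations are over the $\psi_k$. For pairs we write $\|(N,y)\|_*=\nu_*(N)+\|y\|_\infty$. The proof rests on three lemmas.

**Lemma C.1.** *The seminorm $\nu_*$ is finite, invariant under conjugation, and at least $\nu$. For every $N\in\mathcal E$ and every real edge field $r$,*
$$
\mathsf L_p(\nu_*(\xi))\le\kappa,\qquad\mathsf L_p(\nu_*(\Theta_\psi N))\le\kappa\,\nu_*(N),\qquad\nu_*(r)\le2\|r\|_\infty.
$$

**Lemma C.2.** *Fix $\Delta\in\Omega$ with $\|Z(\Delta)\|_*\le1$, and let $h$ be standard Gaussian in $\mathcal E$. Then, for every fixed $b\in\mathcal E$,*
$$
\mathsf L_p\big(\|DZ[h]\|_*\big)\lesssim\mu,\qquad\mathsf L_p\big(\|D^2Z[b,h]\|_*\big)\lesssim\mu\,\|DZ[b]\|_*.
$$
*Also, $|\operatorname{div}_{\Delta_e}(q_iq_j^*)|\le8w_eR$ for every edge $e=(i,j)$.*

The translation bound will need one more quantity, which we control at the same time. Fix a real vertex function $\zeta$ with $\|\zeta\|_\infty\le1$. For $\omega\in\operatorname{Im}\mathbb H$, put
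$$
W_\omega(\Delta)=DZ(\Delta)[\Theta_{\zeta\omega}\Delta].
$$
This is linear in $\omega$. Let $\mathbf Z=(Z,W)$ and $\|\mathbf Z\|_*=\|Z\|_*+\sup_{|\omega|\le1}\|W_\omega\|_*$.

**Lemma C.3.** *Under (3), with probability at least $1-2e^{-p}$, we have $\sigma\xi\in\Omega$ and $\|\mathbf Z(\sigma\xi)\|_*\le K\sigma\mu$.*

*Proof of Theorem 2.3.* Apply Lemma C.3 with $\zeta=0$ and use $\nu\le\nu_*$. Decrease $c$ so that $Kc<1/10$. Proposition 2.1 gives the last assertion. ∎

### C.1 Proof of Lemma C.1

By independence and (7), a product of $k$ of the operators has norm with $\mathsf L_p$ at most $(\kappa/2)^k$. So the series converges. Its first term is $\nu$. Conjugation preserves $\nu$ and the law of $\psi$, and hence preserves $\nu_*$.

Minkowski's inequality and Fact A.1, applied conditionally on the $\psi_k$, give
$$
\mathsf L_p(\nu_*(\xi))\le\sum_{k\ge0}2^{-k}\,\mathsf L_p(\nu(\xi))\le\kappa.
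$$
The second inequality follows from Minkowski's inequality and a shift of the index $k$.

For real $r$, we have $\nu(r)\le\|r\|_\infty$ and $\Theta_{\psi_1}r=r\,d\psi_1$. The map $\psi_1\mapsto r\,d\psi_1$ has norm at most $\|r\|_\infty$. By Fact A.1 and (7), the term of index $k\ge1$ in $\nu_*(r)$ is at most $2^{-k}\|r\|_\infty$. ∎

### C.2 Proof of Lemma C.2

Write $Dq[h]=q\theta$, where $\theta$ is imaginary, linear in $h$, and has $\theta_1=0$. With $h^q_e=q_i^*h_eq_j$,
$$
DZ[h]=\big(h^q+d\theta+\Theta_\theta N,\ q\theta\big). \tag{8}
$$

Let $J=\operatorname{Im}N$, which equals $P\operatorname{Im}N$ by (4). Since $\operatorname{Im}(J_e\theta_j-\theta_iJ_e)=J_e\times(\theta_i+\theta_j)$, we have $\langle\Theta_\theta N,d\vartheta\rangle=Q_N(\theta,\vartheta)$ for imaginary $\vartheta$. Differentiating (4) therefore gives
$$
\langle d\theta,d\vartheta\rangle+Q_N(\theta,\vartheta)=-\langle h^q,d\vartheta\rangle\qquad\text{for all imaginary }\vartheta. \tag{9}
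$$
Taking $\vartheta=\theta$ shows that $\|d\theta\|\le2\|h\|$.

Thus $h\mapsto h^q+d\theta$ has norm at most 3, and $h\mapsto\theta\in\mathcal H\otimes\operatorname{Im}\mathbb H$ has norm at most 2. Apply Fact A.1 to the first map with the seminorm $\nu_*$. Apply it to the second map with the seminorms $\theta\mapsto\nu_*(\Theta_\theta N)$ and $\|\theta\|_\infty$. By Lemma C.1,
$$
\mathsf L_p(\|DZ[h]\|_*)\le3\kappa+2\kappa\,\nu_*(N)+2\,\mathsf L_p(\|\psi\|_\infty)\lesssim\mu.
$$

Next let a dot denote differentiation in direction $b$, with $h$ fixed. Put $L=\|DZ[b]\|_*=\nu_*(\dot N)+\|\dot q\|_\infty$. Then $\|\dot h^q\|\le2L\|h\|$. Differentiating (9) gives
$$
\langle d\dot\theta,d\vartheta\rangle+Q_N(\dot\theta,\vartheta)=-\langle\dot h^q,d\vartheta\rangle-Q_{\dot N}(\theta,\vartheta),
$$
so $\|d\dot\theta\|\lesssim L\|h\|$. By (8),
$$
D^2Z[b,h]=\big(\dot h^q+d\dot\theta+\Theta_{\dot\theta}N+\Theta_\theta\dot N,\ \dot q\theta+q\dot\theta\big).
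$$
The same applications of Fact A.1 and Lemma C.1 bound each term by $K\mu L$.

Finally, let $h$ be supported on $e$. Then (9) gives $0.9\|d\theta\|^2\le w_e|h_e||d\theta_e|$. Since $|d\theta_e|^2\le R\|d\theta\|^2$, it follows that $|d\theta_e|\le2w_eR|h_e|$. The derivative of $q_iq_j^*$ is $-q_i\,d\theta_e\,q_j^*$. Taking the trace over four real coordinates proves the last claim. ∎

### C.3 Proof of Lemma C.3

We may assume $\sigma\mu\le1$.

**Step 1: Localization.** Put $\eta=1/20$ and $\mathcal K=\{\Delta\in\Omega:\|\mathbf Z(\Delta)\|_*\le\eta\}$. This set is closed in $\mathcal E$. Indeed, along a convergent sequence in $\mathcal K$, a subsequence of the critical points converges to a critical point with $\nu(N)\le\eta$. The limit thus lies in $\Omega$, where $\mathbf Z$ is continuous.

Define $\rho=\|\mathbf Z\|_*$ on $\mathcal K$ and $\rho=\eta$ elsewhere. Put
$$
\chi=\min\{1,\,2-2\rho/\eta\},\qquad F=\chi\,\mathbf Z,
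$$
with $F=0$ outside $\mathcal K$. These functions are locally Lipschitz on $\mathcal E$, because the open sets $\Omega$ and $\mathcal E\setminus\mathcal K$ cover it. By (8), $F$ has polynomial growth. Almost everywhere,
$$
|D\rho[h]|\le\mathbf 1_{\mathcal K}\|D\mathbf Z[h]\|_*,\qquad\|DF[h]\|_*\le3\cdot\mathbf 1_{\mathcal K}\|D\mathbf Z[h]\|_*.
$$

We have
$$
DW_\omega[h]=DZ[\Theta_{\zeta\omega}h]+D^2Z[\Theta_{\zeta\omega}\Delta,h].
$$
Apply Lemma C.2 and Fact A.1 for $\omega=\mathbf i,\mathbf j,\mathbf k$. For standard Gaussian $h$, this gives $\mathsf L_p(\|D\mathbf Z[h]\|_*)\lesssim\mu$ at every point of $\mathcal K$. By the last part of Fact A.1,
$$
\|DZ[h]\|_*\lesssim\mu\|h\|\ \text{ on }\mathcal K\text{ for all }h,\qquad\|\nabla\chi\|\lesssim\mu\ \text{ a.e.} \tag{10}
$$

Now let $\Delta=s\xi$ for any $s\in[0,\sigma]$. Fact A.4 yields
$$
\mathsf L_p(\rho-\mathbb E\rho)+\mathsf L_p\big(\|F-\mathbb EF\|_*\big)\lesssim\sigma\mu. \tag{11}
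$$

**Step 2: The mean of $F$.** Conjugating $\Delta$ by $z$ preserves its law and conjugates $q$ and $N$. Also $W_\omega(z\Delta z^*)=z\,W_{z^*\omega z}(\Delta)\,z^*$. So $\chi$ is invariant. The means $\mathbb E\chi(q-1)$ and $\mathbb E\chi N$ are fixed by every conjugation and are therefore real. We bound the three components of $\mathbb EF$ in turn.

*Rotations.* Since $\operatorname{Re}(q_i-1)=-\frac12|q_i-1|^2$,
$$
\|\mathbb E\chi(q-1)\|_\infty\le\tfrac\eta2\,\mathbb E\|F\|_*.
$$

*Residual.* We have $\operatorname{Re}N_e=-\frac12|q_i-q_j|^2+\langle\Delta_e,q_iq_j^*\rangle$. Integration by parts in $\Delta_e$ gives $\mathbb E\chi N=r+r'$, where
$$
r_e=-\tfrac12\mathbb E\chi|q_i-q_j|^2+\frac{s^2}{w_e}\,\mathbb E\big[\chi\operatorname{div}_{\Delta_e}(q_iq_j^*)\big],\qquad r'_e=s^2\,\mathbb E\langle(\nabla\chi)_e,q_iq_j^*\rangle.
$$
Here the gradient is taken in the weighted inner product of $\mathcal E$.

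By Lemma C.2, $\|r\|_\infty\le2\eta\,\mathbb E\|F\|_*+8\sigma^2R$. By (10), $\|r'\|\lesssim\sigma^2\mu$. Lemma C.1 and Fact A.1 give $\nu_*(r)\le2\|r\|_\infty$ and $\nu_*(r')\lesssim\mu\|r'\|$. Hence
$$
\nu_*(\mathbb E\chi N)\le4\eta\,\mathbb E\|F\|_*+K\sigma^2\mu^2.
$$

*The component $W$.* Let $\ell$ be a linear functional with $|\ell|\le\|\cdot\|_*$. Put $\phi=\ell\circ Z$ and $\Theta=\Theta_{\zeta\omega}$, where $|\omega|\le1$. Then $\ell(W_\omega)=\langle\Theta^\top\nabla\phi,\Delta\rangle$. Because $\Theta$ is skew-symmetric, $\operatorname{tr}(\Theta^\top\nabla^2\phi)=0$. Integration by parts and (10) therefore give
$$
|\mathbb E\chi\,\ell(W_\omega)|=s^2\,\big|\mathbb E\langle\nabla\chi,\Theta^\top\nabla\phi\rangle\big|\lesssim\sigma^2\mu^2.
$$
Taking the supremum over $\ell$ and $\omega$ bounds this component.

Altogether, $\|\mathbb EF\|_*\le\frac14\mathbb E\|F\|_*+K\sigma^2\mu^2$. Combine this with (11). Since $\|F\|_*\le\eta$, the first term can be absorbed, and
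$$
\mathsf L_p(\|F(s\xi)\|_*)\lesssim\sigma\mu\qquad\text{for every }s\in[0,\sigma]. \tag{12}
$$

**Step 3: Removing the cutoff.** The function $m(s)=\mathbb E\rho(s\xi)$ is continuous, and $m(0)=0$. Suppose $m(s)=\eta/4$ for some $s\le\sigma$. If $c$ in (3) is small, (11) shows that $\rho\in[\eta/8,3\eta/8]$ with probability at least $1/2$. On that event $\|F\|_*=\rho$. So $\mathbb E\|F\|_*\ge\eta/16$, which contradicts (12) for small $c$.

Hence $m(\sigma)<\eta/4$. By (11) and Markov's inequality,
$$
\mathbb P\big(\rho(\sigma\xi)\ge\eta/2\big)\le(K\sigma\mu)^p\le e^{-p}.
$$
Outside this event, $\sigma\xi\in\Omega$ and $\mathbf Z=F$. By (12), $\|F\|_*\le K\sigma\mu$ outside another event of probability at most $e^{-p}$. ∎

## D Proofs in Section 3

### D.1 Proof of Proposition 3.1

Smoothness of $\bar q$ follows from Proposition 2.1 and the implicit function theorem. Write $\gamma=\alpha/3$. Then $\gamma\ge\|A_{\rm st}\|$, and $\gamma>0$ because $f$ is not constant. The standard part of the iteration is
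$$
T(q)_i=y_i/|y_i|,\qquad y=(A_{\rm st}+\alpha I)q.
$$
We have $|y_i|\le4\gamma$ and $\langle y_i,q_i\rangle\ge2\gamma$. So $T$ is smooth and $\langle T(q)_i,q_i\rangle\ge1/2$.

**Step 1: Every trajectory converges.** Up to an additive constant, $f(q)=-\langle q,(A_{\rm st}+\alpha I)q\rangle$. Put $\delta=T(q)-q$. Since $\langle\delta,y\rangle\ge0$,
$$
f(q)-f(T(q))\ge2\gamma|\delta|^2.
$$
The component of $y_i$ tangent at $q_i$ has length at most $|y_i||\delta_i|$, so $|\operatorname{grad}f(q)|\le8\gamma|\delta|$.

We now use the argument of Absil et al. (2005). Let $f_k\downarrow f_\infty$ be the costs along a trajectory. Near an accumulation point, the Łojasiewicz inequality bounds $|f-f_\infty|^{1-a}$ by a multiple of $|\operatorname{grad}f|$, for some $a\in(0,1)$. There, the step length is at most a multiple of $(f_k-f_\infty)^a-(f_{k+1}-f_\infty)^a$. This bound telescopes, so the trajectory stays near that point and converges to it. The limit is critical.

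**Step 2: Almost every limit is optimal.** First, $DT(q)$ is always invertible. Suppose $DT(q)v=0$ for a tangent vector $v$. Then $\alpha v_i+(A_{\rm st}v)_i$ is parallel to $T(q)_i$ for every $i$. The component of $v_i$ orthogonal to $T(q)_i$ has length at least $|v_i|/2$. Thus $\frac32\gamma\|v\|_\infty\le\gamma\|v\|_\infty$, and $v=0$.

At a critical point, $A_{\rm st}q=\Lambda q$ for a real diagonal matrix $\Lambda$ with $\|\Lambda\|\le\gamma$. Such a point is fixed by $T$, and on its tangent space
$$
DT(q)=I-\tfrac12(\alpha I+\Lambda)^{-1}\operatorname{Hess}f(q). \tag{13}
$$
This operator is self-adjoint for the inner product defined by $\alpha I+\Lambda$. Its eigenvalues are positive, because $A_{\rm st}+\alpha I\succ0$. By (2), it has an eigenvalue larger than 1 at every nonoptimal critical point.

Lee et al. (2019, Theorem 2) prove the following for a $C^1$ self-map of a manifold with everywhere invertible differential: the initial points that converge to a fixed point with an eigenvalue of modulus larger than 1 form a null set. So almost every trajectory converges to a global minimizer.

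**Step 3: The dual part.** Define $\tilde T(q,C_{\rm st})=T(q)\,T(q)_1^*$ on $\{q_1=1\}$, keeping $\alpha$ fixed as the data vary. Anchoring removes exactly the kernel of the Hessian. By (13), $G=D_q\tilde T(\bar q,C_{\rm st})$ has spectral radius less than 1. So the anchored standard parts $q^k$ converge to $\bar q$ at an asymptotically linear rate.

For sums, products, the involution $*$ and $\Pi$, the dual part of the output is the derivative of the corresponding quaternion operation in the direction of the dual parts of the inputs. Moreover, $\Pi(yz)=\Pi(y)z$ for $z\in\mathrm{UDQ}$. The dual parts $v^k$ of the anchored iterates therefore satisfy
$$
v^{k+1}=D_q\tilde T(q^k,C_{\rm st})[v^k]+D_C\tilde T(q^k,C_{\rm st})[C_{\mathcal I}].
$$
In a chart at $\bar q$, the coefficients of this affine recursion converge linearly, and $G$ is a contraction in a suitable norm. Hence $v^k$ converges linearly to
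$$
(I-G)^{-1}D_C\tilde T(\bar q,C_{\rm st})[C_{\mathcal I}].
$$
Differentiating the identity $\bar q=\tilde T(\bar q,C_{\rm st})$ shows that this limit equals $D\bar q[C_{\mathcal I}]$. ∎

### D.2 Proof of Theorem 3.2

As in Appendix C, assume $\hat q=1$. Then $\hat x_i=1+\epsilon a_i$, where $a_i=\hat t_i/2$ and $a_1=0$. With $\Delta=\sigma\xi$, model (1) gives
$$
C_{\mathcal I,e}=a_i-a_j+\tau\xi'_e=(a_iC_{{\rm st},e}-C_{{\rm st},e}\,a_j)+(\Theta_a\Delta)_e+\tau\xi'_e.
$$

Suppose $\Delta\in\Omega$. The data $\exp(sa_i)\,C_{{\rm st},e}\exp(-sa_j)$ have anchored minimizer $(\exp(sa_i)\bar q_i)_i$. So $D\bar q$ maps the first term above to $a\bar q$. Since $\bar t_i=2\bar x_{\mathcal I,i}\,\bar q_i^*$, we obtain
$$
\|\bar t-\hat t\|_\infty\le2\|D\bar q[\Theta_a\Delta]\|_\infty+2\tau\|D\bar q[\xi']\|_\infty. \tag{14}
$$

Write $a=B\sum_{\omega\in\{\mathbf i,\mathbf j,\mathbf k\}}\zeta^\omega\omega$, with real functions $\zeta^\omega$ bounded by 1. Apply Lemma C.3 to each $\zeta^\omega$. With probability at least $1-6e^{-p}$, we have $\Delta\in\Omega$ and $\|Z\|_*\le K\sigma\mu\le1$, and the first term of (14) is at most $K\sigma B\mu$. On this event the rotation bound holds and Proposition 3.1 applies.

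Now condition on such a $\xi$. The vector $\xi'$ is independent of it. By Lemma C.2 and Markov's inequality, the second term of (14) is at most $K\tau\mu$ with conditional probability at least $1-e^{-p}$. ∎

## E Proofs in Section 4

### E.1 Proof of Theorem 4.1

**Rotations.** Fix $0<s\le\sigma$. Draw $\theta=s\varphi$, and take $\hat q_i=\exp(\mathbf i\theta_i)$ and $\hat t=0$. The posterior density of $\theta$ on $\mathcal H$ is proportional to $e^{-U}$, where
$$
U(\theta)=\frac{\|d\theta\|^2}{2s^2}+\frac{f(\exp(\mathbf i\theta))}{2\sigma^2}.
$$
The residual at the true parameter is $\sigma$ times a standard Gaussian vector independent of $\theta$. By the derivative formula preceding (4), the gradient $\nabla U(\theta)\in\mathcal H$ at the true parameter has the law of $\sqrt\lambda\,\varphi$, where $\lambda=s^{-2}+\sigma^{-2}$.

We produce a second posterior sample by Hamiltonian dynamics. Given the data, solve
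$$
\ddot\theta(t)=-\nabla U(\theta(t)),\qquad\theta(0)=\theta,\qquad\dot\theta(0)=\varphi',
$$
where $\varphi'$ is an independent copy of $\varphi$. The flow is global, since $\nabla U$ is Lipschitz. It preserves volume and the energy $U(\theta)+\frac12\|d\dot\theta\|^2$. So $(\theta(t),C)$ has the same law as $(\theta,C)$ for every $t$. In particular, $\mathbb E\|\nabla U(\theta(t))\|_\infty=\sqrt\lambda\,M$.

Taylor's formula reads
$$
\theta(t)-\theta=t\varphi'-\int_0^t(t-r)\nabla U(\theta(r))\,dr.
$$
At $t=\lambda^{-1/2}$, it gives
$$
\mathbb E\|\theta(t)-\theta\|_\infty\ge\Big(t-\frac{t^2\sqrt\lambda}2\Big)M=\frac M{2\sqrt\lambda}\ge\frac{sM}3.
$$

For real $a$ and $b$,
$$
\operatorname{dist}(e^{\mathbf ia},e^{\mathbf ib})\ge\tfrac12|e^{2\mathbf ia}-e^{2\mathbf ib}|\ge|a-b|-a^2-b^2.
$$
Any estimator has the same expected loss against $\theta(t)$ as against $\theta$. By the triangle inequality, twice its Bayes risk is at least
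$$
\frac{sM}3-2s^2\,\mathbb E\|\varphi\|_\infty^2\ge\frac{sM}3-Ks^2M^2.
$$
The choice $s=\min\{\sigma,c/M\}$ proves the first bound.

**Translations.** Assume $B>0$, as the claim is trivial otherwise. Projecting each $\tilde t_i$ onto the ball of radius $B$ does not increase the error on the parameter class, so assume $\|\tilde t\|_\infty\le B$.

Take $\hat q=1$ and $\hat t=s\varphi\,\mathbf i$, with $0<s\le\tau$. This model is linear and Gaussian. The posterior covariance of $s\varphi$ in $\mathcal H$ is $(s^{-2}+(2\tau)^{-2})^{-1}I$. By symmetry and convexity, the Bayes risk is at least $sM/2$.

When $\|\hat t\|_\infty>B$, the loss is at most $2\|\hat t\|_\infty^2/B$. Parameters outside the class therefore contribute at most $Ks^2M^2/B$ to the Bayes risk. The choice $s=\min\{\tau,cB/M\}$ proves the second bound. ∎

### E.2 Proof of Corollary 4.2

The lower bound on $\mathfrak r$ is Theorem 4.1. The loss is at most 2, so for the upper bound we may assume that $\sigma M$ is below a small constant. Since $R\lesssim M^2$, condition (3) then holds for all $1\le p\le p_0$, where $p_0=c/(\sigma^2R)\ge1$.

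Integrate the tail bound of Theorem 2.3 over this range. An anchored minimizer of $f$ then has risk
$$
\lesssim\sigma M+\sigma\sqrt R+e^{-p_0}\lesssim\sigma M.
$$

Finally, if $\mathfrak r$ is below a small constant, then so is $\sigma M$, by Theorem 4.1. Theorem 2.3 with $p=p_0$ and Proposition 3.1 give the remaining claims. ∎
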